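# A Short Regret Proof for Noise Augmented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be made optimistic by drawing several Gaussian perturbations of each empirical reward and planning with the largest. The main result of Pacchiano et al. (2021) is a high probability regret bound of $\tilde{\mathcal O}(|\mathcal S|H\sqrt{|\mathcal A|T})$ for this method. We give a self-contained proof in three short lemmas, using only Hoeffding's and Markov's inequalities. The algorithm, noise variance, reward model, confidence level and rate are those of the original theorem. One numerical constant in the required number of noise samples has to be corrected, since we show that the statement is false with the printed value. The same lemmas give the claimed rate for a repaired version of the companion algorithm, which also perturbs the dynamics.

## 1 Introduction

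In reinforcement learning (RL), an agent's actions determine both what it earns and what it learns. Optimistic algorithms handle the two together by planning with values that exceed the true ones by roughly the current uncertainty. Noise Augmented RL (NARL, Pacchiano et al., 2021) produces such values by taking a maximum over a small ensemble of randomly perturbed models.

The headline guarantee for NARL is their Theorem 2, on Noise Augmented UCBVI. Its proof compares the noise with an exploration bonus and then refers to the analysis of UCBVI (Azar et al., 2017). Most of the work therefore lies in that analysis, which is long because it aims at a sharper rate. This paper has two contributions.

**A direct proof.** We treat a reward plus the value of the next state as one random variable, and apply one tail bound to it. This bound gives optimism. Applied at the corners of a cube, it also controls the estimation error. A count of visits then bounds the regret. We use no lemma from either paper, and no other result about RL.

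**Corrected statements.** The original theorem asks for $M\ge\frac13\log(2|\mathcal S||\mathcal A|H/\delta)$ noise samples. We show that it fails for every constant below $1/\log 2$, and prove it with the constant $6$. Their Theorem 1, on Noise Augmented UCRL, also fails as printed, because its value estimates can grow exponentially in $H$. We prove its rate for a modified algorithm. We do not treat the bootstrap variant.

We proceed as follows: 1) Section 2 fixes notation and reviews earlier proofs; 2) Section 3 states the algorithms and theorems; 3) Section 4 states the three lemmas; 4) Appendices A and B contain their proofs and those of the theorems; 5) Appendix C gives the two counterexamples, on which the regret proofs do not depend.

## 2 Background and Related Work

Consider an MDP with $S=|\mathcal S|$ states, $A=|\mathcal A|$ actions, horizon $H$ and initial distribution $P_0$. Playing a pair $x=(s,a)$ returns a reward with mean $r(x)$ and a next state with law $P(x)$. For $f\in\mathbb R^{\mathcal S}$, write
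$$\mathcal Bf(x)=r(x)+\langle P(x),f\rangle .$$
The optimal values satisfy $V^*_{H+1}=0$, $Q^*_h=\mathcal BV^*_{h+1}$ and $V^*_h(s)=\max_aQ^*_h(s,a)$ for $h=1,\dots,H$. Let $V(\pi)$ be the expected return of a policy $\pi$ started from $P_0$.

The learner plays $K$ episodes, for $T=KH$ steps in all. Before episode $k$ it computes functions $\tilde Q_{k,h}$, with $\tilde V_{k,h}(s)=\max_a\tilde Q_{k,h}(s,a)$ and $\tilde V_{k,H+1}=0$. It then follows a greedy policy $\pi_k$, breaking ties arbitrarily. With $\tilde V_k=\langle P_0,\tilde V_{k,1}\rangle$, the regret is
$$R(T)=\sum_{k=1}^K\big(V(\pi^*)-V(\pi_k)\big)=\underbrace{\sum_{k=1}^K\big(V(\pi^*)-\tilde V_k\big)}_{\text{Optimism}}+\underbrace{\sum_{k=1}^K\big(\tilde V_k-V(\pi_k)\big)}_{\text{Estimation Error}}.\tag{1}$$
Pacchiano et al. call this the Optimism Decomposition.

The plan of proving optimism, telescoping the Bellman errors and summing over visit counts is standard (Jaksch et al., 2010). Azar et al. (2017) use concentration at $V^*$ alone to obtain optimism. They also point out that a uniform bound over value functions controls the estimation error at the cost of a factor $\sqrt S$. Much of their proof is spent avoiding that factor; see Drago et al. (2025) and Chen et al. (2026) for later treatments of UCBVI. The NARL rate allows the factor, so we take the uniform route.

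The closest arguments to ours are the short analyses of Neu and Pike-Burke (2020), Agarwal et al. (2022), Foster and Rakhlin (2023, Theorem 6.1) and Belomestny et al. (2026, Proposition 4). We share their outline. They concern deterministic bonuses, known rewards and separate counts for each stage, so they do not give the theorem considered here. Optimism from a maximum of several samples appears in Agrawal and Jia (2017), while Hu et al. (2023) use a single clipped sample.

Our individual devices are also known. Russo (2019), among others, concentrates the reward and the next value together. A union bound over the corners of a cube is the idea behind the $\ell_1$ inequality of Weissman et al. (2003). Our comparison of expected and realized costs is the exponential argument used for visit counts by Dann et al. (2017). What we add is an arrangement that proves the whole theorem from these few steps, together with the corrections.

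## 3 Algorithms

All logarithms are natural. A variable $X$ is *$b$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. We keep the reward model of the original theorem.

**Assumption 1 (Rewards).** Each reward is $1$-sub-Gaussian, and $r(x)\in[0,1]$ for every $x$.

### 3.1 Concentration

We use three textbook facts (see Hoeffding, 1963; Lattimore and Szepesvári, 2020).

- A variable in an interval of length $2b$ is $b$-sub-Gaussian.
- The sum of a $b$-sub-Gaussian and a $b'$-sub-Gaussian variable is $(b+b')$-sub-Gaussian. This follows from Hölder's inequality and needs no independence.
- The mean of $n$ independent copies of a $b$-sub-Gaussian variable exceeds its expectation by more than $u>0$ with probability at most $e^{-nu^2/(2b^2)}$. The same holds for the lower tail.

As is usual for bandits, we draw the data in advance. Each pair $x$ has an i.i.d. list of rewards and next states $(\rho_i(x),y_i(x))_{i\le T}$, and its $i$-th visit reveals the $i$-th entry. Let $N_k(x)$ count the visits to $x$, at any stage, before episode $k$. Define
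$$\hat{\mathcal B}_nf(x)=\frac1n\sum_{i=1}^n\big(\rho_i(x)+f(y_i(x))\big).$$
For $n=N_k(x)$, this is the empirical backup $\hat r_k(x)+\langle\hat P_k(x),f\rangle$.

Given $\epsilon\in(0,1)$ and an ensemble size $M$, put
$$\delta=\frac{\epsilon}{4T},\qquad\eta=\frac{\epsilon}{16SAT},\qquad L=\log\frac{MT}{\eta},\qquad\sigma(n)=2H\sqrt{\frac{\log(\sqrt{n+1}/\eta)}{n}} .$$
Here $\sigma(n)$ is exactly the noise scale $2H\beta_r(n,\frac{\delta}{2SA})$ of Pacchiano et al. For $1\le n<T$ it satisfies $\sigma(n)\le2H\sqrt{L/n}$.

### 3.2 Noise Augmented UCBVI

Before episode $k$, the learner draws $M$ fresh independent standard Gaussians for each pair $x$. Let $G_k(x)$ be their maximum. Starting from $\tilde Q_{0,h}=H$, it computes, for $h=H,\dots,1$ and $n=N_k(x)$,
$$\tilde Q_{k,h}(x)=\min\Big\{\tilde Q_{k-1,h}(x),\ H,\ \hat{\mathcal B}_n\tilde V_{k,h+1}(x)+\sigma(n)G_k(x)\Big\}.\tag{2}$$
For $n=0$ the noise scale is infinite, and $\tilde Q_{k,h}(x)=H$ as in UCBVI.

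The following is Theorem 2 of Pacchiano et al., with the constant corrected.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $M\ge6\log(2SAH/\delta)$. With probability at least $1-\epsilon$, algorithm (2) satisfies*
$$R(T)\le18\,L\,SH\sqrt{AT}.$$

The bound holds for every $K$ and has no additive lower order term. Some dependence on $M$ is unavoidable, since all the estimates equal $H$ in the limit $M\to\infty$. A logarithm of $M$ also appears in their Corollary 1.

### 3.3 Noise Augmented UCRL

The companion algorithm perturbs the dynamics too. Its noise scales are
$$\sigma_r(n)=\frac{\sigma(n)}H,\qquad\sigma_P(n)=4\sqrt{\frac{\log(2^{S-2}\sqrt{n+1}/\eta)}{n}},$$
which are $2\beta_r(n,\frac\delta{2SA})$ and $2\beta_P(n,\frac\delta{SA})$ in the original notation. Let $G_k(x)$ now be a maximum of $M_r$ standard Gaussians, and let $g^{(m)}_{k,h}(x)$ be independent standard Gaussian vectors in $\mathbb R^{\mathcal S}$. For $n=N_k(x)\ge1$, set
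$$\tilde Q_{k,h}(x)=\min\Big\{H,\ \hat{\mathcal B}_n\tilde V_{k,h+1}(x)+\sigma_r(n)G_k(x)+\sigma_P(n)\max_{m\le M_P}\big\langle g^{(m)}_{k,h}(x),\tilde V_{k,h+1}\big\rangle\Big\},\tag{3}$$
and set $\tilde Q_{k,h}(x)=H$ for $n=0$.

This differs from the printed algorithm in two ways. Values are capped at $H$, with unvisited pairs placed at the cap. Also, the noise vectors are redrawn at each stage instead of once per episode.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $M_r,M_P\ge6\log(2SAH/\delta)$, and define $L$ with $M=\max(M_r,M_P)$. With probability at least $1-\epsilon$, algorithm (3) satisfies*
$$R(T)\le42\,L\,SH\sqrt{SAT}.$$

## 4 Anti-concentration and Optimism

**One event.** Let $\mathcal C=[0,2H-2]^{\mathcal S}$. This cube contains $[0,H]^{\mathcal S}$ when $H\ge2$. When $H=1$ it contains $0$, which is then the only next-stage value function.

**Lemma 1.** *Under the hypotheses of Theorem 1, there is an event $\mathcal E$ of probability at least $1-\epsilon/4$ on which, for all $x$, $k\le K$, $h\le H$, $1\le n<T$ and $f\in\mathcal C$,*
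$$|(\hat{\mathcal B}_n-\mathcal B)V^*_{h+1}(x)|\le\sigma(n),\tag{4}$$
$$|(\hat{\mathcal B}_n-\mathcal B)f(x)|\le\sqrt S\,\sigma(n),\tag{5}$$
$$1\le G_k(x)\le\sqrt{2L}.\tag{6}$$

**Two inequalities.** For $\kappa>0$, define the cost of a visit with count $n$ as $w(n)=\min\{H,\kappa/\sqrt n\}$, with $w(0)=H$. The next lemma gives one inequality for each term of (1).

**Lemma 2.** *Let $\kappa=4HL\sqrt S$. On $\mathcal E$, algorithm (2) satisfies, for all $k,h,x$,*
$$Q^*_h(x)\ \le\ \tilde Q_{k,h}(x)\ \le\ \mathcal B\tilde V_{k,h+1}(x)+w(N_k(x)).\tag{7}$$

Nothing else about the algorithm is needed.

**Lemma 3.** *Let $\kappa>0$ and $L\ge1$. Suppose that, with probability at least $1-p$, a greedy learner satisfies (7) for all $k,h,x$. Then, with probability at least $1-p-e^{-L}$,*
$$R(T)\le4\kappa\sqrt{SAT}+2H\sqrt{SATL}.$$

**The ensemble size.** Corollary 1 of Pacchiano et al. passes from a success probability of $1/10$ per sample to a failure probability of $(1/10)^M$. The valid conclusion is $(9/10)^M$. With that repair, their argument calls for the constant $1/\log(10/9)>9$, so our condition on $M$ is the weaker one. No other argument can rescue the printed constant $1/3$.

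**Proposition 1.** *Fix $0<c<1/\log2$. If $6$ is replaced by $c$, Theorem 1 is false, even with $18L$ replaced by any polynomial in $L$.*

Theorem 1 of Pacchiano et al. has a separate problem, which remains for much larger ensembles.

**Proposition 2.** *There is an MDP with $S=A=2$ on which uncapped Noise Augmented UCRL, run with $T=H^4$, $\epsilon=1/2$ and $M_r=M_P=\lceil\log^2T\rceil$, has $R(T)\ge T^{0.9}$ with probability tending to one as $H\to\infty$ through even values.*

The bound claimed for these parameters is $\tilde{\mathcal O}(T^{3/4})$.

**Comparison with earlier proofs.** The only earlier argument we know for Theorem 1 is the reduction to UCBVI. The table shows what replaces each of its parts.

| Step | Pacchiano et al. with Azar et al. | This paper |
|---|---|---|
| Concentration of the data | Time-uniform bounds, Hoeffding at $V^*$, Bernstein for each transition | One Hoeffding bound |
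| Dependence of $\tilde V$ on the data | A correction term, with likely and unlikely next states treated separately | Convexity on a cube |
| Propagation over stages | A recursion with factor $1+1/H$ | A telescoping sum |
| Passage to observed visits | Two martingales and Azuma's inequality | One use of Markov's inequality |

The saving over the short analyses in Section 2 is smaller, since the outline is the same. Here the uniform bound comes from the tail bound already needed for optimism, and unknown unbounded rewards need no separate step. No martingale of value functions appears.

## 5 Conclusion and Future Work

The Gaussian NARL bound follows from the two inequalities in (7), and one tail bound on the data supplies both. Two questions remain. The best constant in the ensemble size lies between $1/\log2$ and $6$. We also do not know whether Theorem 2 holds when the same noise vectors are used at every stage, since the value estimates then depend on those vectors.

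## Appendix A: Optimism

### A.1 Proof of Lemma 1

For a fixed $f\in\mathcal C$, the variable $\rho_i(x)+f(y_i(x))$ is sub-Gaussian with parameter $1+(H-1)=H$. Hence, for fixed $x$, $n$ and $t>0$,
$$\mathbb P\big(|(\hat{\mathcal B}_n-\mathcal B)f(x)|>t\sigma(n)\big)\le2e^{-nt^2\sigma(n)^2/(2H^2)}\le2\eta^{2t^2}.\tag{8}$$
Apply this with $t=1$ to the $H$ functions $V^*_{h+1}$, and with $t=\sqrt S$ to the at most $2^S$ corners of $\mathcal C$. Since $\eta\le1/(16H)$, the total failure probability over all $x$ and $n$ is at most
$$2SAT\big(H\eta^2+(2\eta^2)^S\big)\le2SAT(H+2)\eta^2\le SAT\eta=\epsilon/16 .$$
The left side of (5) is convex in $f$, so the bound at the corners extends to all of $\mathcal C$.

A standard Gaussian is below $1$ with probability less than $0.842<e^{-1/6}$. Therefore
$$\mathbb P\big(G_k(x)<1\big)\le e^{-M/6}\le\frac{\delta}{2SAH}\le2\eta,\qquad\mathbb P\big(G_k(x)>\sqrt{2L}\big)\le Me^{-L}\le\eta .$$
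There are at most $SAT$ such maxima, so (6) fails with probability at most $3\epsilon/16$. ∎

### A.2 Proof of Lemma 2

For the left inequality, use induction on $k$ and, within an episode, backward induction on $h$. Both $H$ and $\tilde Q_{k-1,h}(x)$ are at least $Q^*_h(x)$. If $n=N_k(x)\ge1$, monotonicity of $\hat{\mathcal B}_n$ together with (6) and (4) gives
$$\hat{\mathcal B}_n\tilde V_{k,h+1}(x)+\sigma(n)G_k(x)\ \ge\ \hat{\mathcal B}_nV^*_{h+1}(x)+\sigma(n)\ \ge\ Q^*_h(x).$$
So every entry of the minimum in (2) is at least $Q^*_h(x)$.

It follows that $0\le\tilde V_{k,h+1}\le H$ and $\tilde V_{k,h+1}\in\mathcal C$. In particular $\tilde Q_{k,h}-\mathcal B\tilde V_{k,h+1}\le H$. For $n\ge1$, (2), (5) and (6) also give
$$\tilde Q_{k,h}(x)-\mathcal B\tilde V_{k,h+1}(x)\le\big(\sqrt S+\sqrt{2L}\big)\sigma(n)\le2\sqrt{SL}\,\sigma(n)\le\frac{\kappa}{\sqrt n},$$
where we used $L\ge\log(16M)\ge3$. ∎

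## Appendix B: Estimation Error

### B.1 Proof of Lemma 3

Let $x_{k,h}=(s_{k,h},a_{k,h})$ be the pair played at stage $h$ of episode $k$. The cost of the episode is
$$c_k=\sum_{h=1}^Hw\big(N_k(x_{k,h})\big)\in[0,H^2].$$
Let $\mathbb E_k$ denote expectation given the earlier episodes and all the learner's randomness up to the choice of $\pi_k$. Let $d_{k,h}$ be the corresponding conditional law of $x_{k,h}$.

**Regret is at most expected cost.** The policy is greedy, so $\tilde Q_{k,h}(x_{k,h})=\tilde V_{k,h}(s_{k,h})$. Telescoping gives
$$\sum_{h,x}d_{k,h}(x)\big(\tilde Q_{k,h}-\mathcal B\tilde V_{k,h+1}\big)(x)=\mathbb E_k\sum_h\big(\tilde V_{k,h}(s_{k,h})-\tilde V_{k,h+1}(s_{k,h+1})-r(x_{k,h})\big)=\tilde V_k-V(\pi_k).$$
Whenever (7) holds, the left side is at most $\sum_{h,x}d_{k,h}(x)w(N_k(x))=\mathbb E_kc_k$, and the Optimism term of (1) is nonpositive. On that event, $R(T)\le\sum_k\mathbb E_kc_k$.

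**Expected cost is controlled by realized cost.** Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_ke^{-c_k/H^2}\le e^{-\mathbb E_kc_k/(2H^2)}$. By the tower rule, $\exp\big(\sum_k(\mathbb E_kc_k-2c_k)/(2H^2)\big)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_k\mathbb E_kc_k\le2\sum_kc_k+2H^2L .$$

**Realized cost is always small.** If the $j$-th visit to $x$ occurs in episode $k$, then $N_k(x)\ge j-H$. So the first $H$ visits to $x$ cost at most $H$ each, and visit $j>H$ costs at most $\kappa/\sqrt{j-H}$. By Cauchy–Schwarz,
$$\sum_kc_k\le SAH^2+2\kappa\sum_x\sqrt{N_{K+1}(x)}\le SAH^2+2\kappa\sqrt{SAT}.$$

Together these give $R(T)\le4\kappa\sqrt{SAT}+4H^2SAL$ with the stated probability. Finally, $R(T)\le T$, and $\min\{T,u+v\}\le u+\sqrt{Tv}$ for $u,v\ge0$. ∎

### B.2 Proof of Theorem 1

By Lemmas 1 and 2, we may apply Lemma 3 with $p=\epsilon/4$ and $\kappa=4HL\sqrt S$. Since $e^{-L}\le\epsilon/16$, with probability at least $1-\epsilon$,
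$$R(T)\le16LSH\sqrt{AT}+2H\sqrt{SATL}\le18LSH\sqrt{AT}.\qquad∎$$

### B.3 Proof of Theorem 2

The vectors $g^{(m)}_{k,h}(x)$ are independent of $\tilde V_{k,h+1}$. Projecting them on its direction, or on a fixed direction if it is zero, gives
$$\max_m\big\langle g^{(m)}_{k,h}(x),\tilde V_{k,h+1}\big\rangle=\|\tilde V_{k,h+1}\|_2\,G_{k,h}(x),$$
where $G_{k,h}(x)$ is distributed as a maximum of $M_P$ independent standard Gaussians.

We make two changes to $\mathcal E$. First, we require (6) of these $SAT$ variables too, which adds at most $3\epsilon/16$ to the failure probability. Second, we replace the right side of (4) by $(1+\|V^*_{h+1}\|_\infty)\sigma_r(n)$. This costs nothing, because $\rho_i(x)+V^*_{h+1}(y_i(x))$ is $(1+\|V^*_{h+1}\|_\infty)$-sub-Gaussian and the calculation in (8) again gives $2\eta^2$.

Since $\eta\le1/16$, we have $\sigma_r\le\sigma_P\le2\sqrt S\sigma_r$. If $\tilde V_{k,h+1}\ge V^*_{h+1}\ge0$, the two noise terms in (3) therefore sum to at least $(1+\|V^*_{h+1}\|_\infty)\sigma_r(n)$. The backward induction of A.2 gives the left inequality of (7).

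We then have $\|\tilde V_{k,h+1}\|_2\le H\sqrt S$, so for $n\ge1$,
$$\tilde Q_{k,h}(x)-\mathcal B\tilde V_{k,h+1}(x)\le\big(\sqrt S+(1+2S)\sqrt{2L}\big)\sigma(n)\le5S\sqrt L\,\sigma(n)\le\frac{10HSL}{\sqrt n}.$$
The left side is also at most $H$, for every $n\ge0$. Lemma 3 with $\kappa=10HSL$ and $p=7\epsilon/16$ finishes the proof. ∎

## Appendix C: Counterexamples to the Printed Statements

### C.1 Proof of Proposition 1

Take $S=H=1$ and two actions. Action $a$ pays a Bernoulli$(1/2)$ reward, and action $b$ pays $0$. For a large integer $M$, set $T=\lceil e^{\sqrt M}\rceil$ and $\epsilon=16Te^{-M/c}$. Then $\epsilon<1$, $M=c\log(2SAH/\delta)$ and $L=\mathcal O(\log^2T)$.

Consider the event that:

1. $G_k(b)>0$ for all $k\le T$;
2. the first reward in the list for $a$ is $0$;
3. $G_k(a)<0$ in the episode following the first play of $a$, if there is such an episode.

The noise in item 3 is fresh. So for large $M$ the event has probability at least
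$$(1-2^{-M})^T\cdot\tfrac12\cdot2^{-M}\ \ge\ 2^{-M-2}\ >\ \epsilon,$$
where the last step uses $1/c>\log2$.

On this event the estimate for $b$ is always positive. The estimate for $a$ becomes negative after one play, and the running minimum in (2) keeps it negative. Thus $a$ is played at most once, and $R(T)\ge(T-1)/2$. For large $M$, this exceeds $\sqrt T$ times any fixed polynomial in $L$. ∎

The same example works if perturbed rewards are clipped to $[0,1]$, or if unvisited pairs receive unit variance noise.

### C.2 Proof of Proposition 2

The states are $0$ and $1$, and every episode starts at $0$. Both actions leave the state unchanged. Action $a$ pays $1$ and action $b$ pays $0$, so the regret is the number of plays of $b$. State $1$ is never visited. Following Pacchiano et al., an unvisited pair has $\hat r=0$, uniform $\hat P$ and unit variance noise.

Since $M_r=M_P=\lceil\log^2T\rceil$, a union bound shows that, with probability tending to one, the following hold for all episodes and pairs:

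- $G_k(x)\ge1$;
- some standard Gaussian noise vector has both coordinates at least $2$;
- every standard Gaussian drawn has absolute value at most $\log T$.

On this event all value estimates are nonnegative. Also $\tilde V_{k,H}(1)\ge1$ and $\tilde V_{k,h}(1)\ge2\|\tilde V_{k,h+1}\|_1$. Hence $v:=\|\tilde V_{k,h+1}\|_1\ge2^{H/2-1}$ whenever $h\le H/2$.

Suppose $b$ is played fewer than $T^{0.9}$ times. For large $H$ and $k>K/2$, we then have $N_k(0,a)\ge T/4$, so
$$\tilde Q_{k,h}(0,a)\le\tilde V_{k,h+1}(0)+2+v\,\tilde{\mathcal O}(T^{-1/2}),\qquad\tilde Q_{k,h}(0,b)\ge\tilde V_{k,h+1}(0)+v\,T^{-0.45}.$$
The second bound uses $\sigma_P(n)\ge n^{-1/2}$ if $(0,b)$ has been visited, and $\tilde Q_{k,h}(0,b)\ge2v$ otherwise.

For $h\le H/2$, the quantity $v$ is exponential in $H$, while $T=H^4$. So for large $H$, action $b$ is played whenever $k>K/2$ and $h\le H/2$. This makes $T/4$ plays, a contradiction. ∎

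This argument too is unaffected by clipping the perturbed rewards to $[0,1]$.
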